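\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Optimal Linear Encoders for Coded Kalman Filtering Can Be Forced to Run Any Quadratic Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A vector Gauss-Markov source is sent with zero delay over a scalar Gaussian channel with feedback. Both are time-invariant. We ask how a linear encoder must vary in time in order to minimize the mean square error. Given any quadratic recursion that has an orbit in the unit cube, we construct a stable source whose optimal steady-state encoders trace out exactly those orbits, at every signal-to-noise ratio (SNR). Consequently, the least error of linear codes can be attained without being attained by any periodic code, and it is undecidable whether this error is at most a given number. A second construction uses unstable sources and a large SNR, and makes the penalty for leaving the recursion an arbitrarily large factor. It shows that no bound on the encoder's period guarantees any approximation ratio, and that approximating the least linear error within any constant factor is PSPACE-complete when the SNR is part of the input. These consequences hold for sources of a fixed, though large, dimension. All results concern linear codes.
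\end{abstract}

\section{Introduction}

A sensor that reports a moving state over a wireless link often has one channel use per sample, however many coordinates the state has. A linear encoder must then choose, at each time, one projection of the receiver's error to transmit. The receiver runs a Kalman filter. Designing the code amounts to choosing this sequence of projections.

Han, Sabag, Kostina and Hassibi \cite{han} studied this system with the projection held fixed. For rank-one Gaussian channels and distinct unstable eigenvalues, they showed that a fixed encoder keeps the error finite once the capacity exceeds the sum of the logarithms of the unstable eigenvalue magnitudes. No code has a lower threshold. The same threshold governs stabilization by state feedback \cite{braslavsky}. For parallel channels, time-invariant codes were studied in \cite{hanmimo}, and Jin et al.\ \cite{jin} characterized their threshold by majorization. Periodic linear schemes appear in \cite{zaidi}.

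Less is known about the size of the error, and \cite{hanmimo} leaves the distortion tradeoff of linear codes open. In the solved cases the answer is time-invariant and tractable. A scalar source is best sent by a fixed gain \cite{tatikonda}. If the channel may be designed along with the encoder, the problem is a semidefinite program \cite{tanaka}. Without feedback, time-invariant design is convex when the channel has enough dimensions; Johannesson et al.\ \cite{johannesson} note that a rank constraint appears otherwise.

A related literature chooses sensors from a finite list. There, periodic schedules approach the optimum \cite{zhao}, and static selection is NP-hard to approximate \cite{ye}. A hardness proof for such a problem can encode its instance in the list. The coding problem offers no list: every projection is available at every time, and the data are two matrices and a power. For another design problem without discrete choices, static output feedback, NP-hardness was proved only recently \cite{lofberg,ahmadi}.

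This paper asks which time dependence the best linear encoder can have. One might expect a fixed projection, or a round robin whose length is bounded in terms of the source dimension. We show instead that the two source matrices can force the encoder to run any quadratic recursion. Theorem~\ref{thm:exact} does this exactly, for stable sources at every SNR. Theorem~\ref{thm:robust} does it for unstable sources at a large SNR, and constrains every code whose error is within a prescribed factor of a target. We know of no earlier result of this kind for linear coding.

We borrow two ideas. The innovations form of the encoder and the reduction of its Riccati equation to a Lyapunov equation come from \cite{han}. The simulation of Turing machines by piecewise affine maps is standard; see \cite{blondel} for its use with immortality and \cite{asarin} for the link between precision and space. Our contribution is the passage from recursions to sources.

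Section~\ref{sec:setup} gives the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:proofs} proves them. We write $|x|$ for the Euclidean norm, $x\circ x$ for the entrywise square, and $\preceq$ for the positive semidefinite order. We put $Y^t=(Y_0,\dots,Y_t)$ and $\kappa(\pi)=\pi/(1+\pi)$.

\section{Problem Setup}\label{sec:setup}

\begin{definition}
(Source and Channel) The source is
\[ S_{t+1}=AS_t+W_t\in\R^k, \]
where $S_0,W_0,W_1,\dots$ are independent $\mathcal N(0,Q)$ and $Q\succ0$. It is rational if $A$ and $Q$ are. The channel is $Y_t=X_t+Z_t$, where the $Z_t$ are i.i.d.\ $\mathcal N(0,1)$ and independent of the source.
\end{definition}

The MISO and SIMO channels of \cite{han} reduce to this channel by beamforming and matched filtering.

\begin{definition}
(Linear Code) The input $X_t$ is a linear function of $S^t$, $Y^{t-1}$ and auxiliary Gaussian variables independent of the source and noise. The coefficients are deterministic and may depend on $t$. The code has power $p$ if $\pi_t=\E X_t^2$ satisfies $\limsup_M \frac1M\sum_{t<M}\pi_t\le p$. Let $e_t=S_t-\E[S_t|Y^{t-1}]$ and
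\[ P_t=\E[e_te_t^\top],\quad \Gamma_t=\E[X_te_t^\top],\quad D=\limsup_{t\to\infty}\Tr P_t. \]
The infimum of $D$ over linear codes of power $p$ is $D^*(p)$.
\end{definition}

A code \emph{has period $T$} if the orthogonal projectors $\Pi_t$ onto the span of $\Gamma_t^\top$ satisfy $\Pi_{t+T}-\Pi_t\to0$. This is a weak requirement, since it ignores transients and the power allocation. The time-invariant encoders of \cite{han} have period one.

\begin{definition}
(Steady State) A steady state at power $p$ is a sequence $(P_t,g_t)_{t\in\Z}$ that satisfies
\begin{align}
P_{t+1}&=A(P_t-g_tg_t^\top)A^\top+Q,\label{rec}\\
g_tg_t^\top&\preceq\kappa(\pi_t)P_t\label{pow}
\end{align}
with $\pi_t=p$. It is optimal if $\Tr P_t\le D^*(p)$ for all $t$.
\end{definition}

Here $g_t$ is a rescaled $\Gamma_t^\top$. Constant steady states are the solutions of the power-constrained algebraic Riccati equation in \cite{han}. By Lemma~\ref{lem:code} below, every steady state yields a code with $D\le\sup_t\Tr P_t$.

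\begin{definition}
(Quadratic Recursion) A quadratic recursion of size $n$ is a map $f:\R^n\times\R^n\to\R^n$,
\[ f(x,x')=f_0+F_1x+F_2(x\circ x)+F_3x', \]
with rational coefficients in $[-1,1]$. An orbit is a sequence $(x_s)_{s\in\Z}$ in $[-1,1]^n$ with $f(x_s,x_{s+1})=0$. An $\eta$-orbit is a sequence $(x_s)_{s\ge0}$ in $\R^n$ with $\|f(x_s,x_{s+1})\|_\infty\le\eta$.
\end{definition}

The recursion is implicit, so a point may have many successors or none. Unequal numbers of variables and equations are handled by padding.

\section{Main Results}\label{sec:main}

For a stable source, let $\Sigma=A\Sigma A^\top+Q$ be the stationary covariance and put $d(p)=\Tr\Sigma-\kappa(p)$.

\begin{theorem}\label{thm:exact}
(Stable Sources, Every SNR) For every $n$ there are integers $k,N$ and a map $\phi$ from $\R^k$ to $\R^n$, whose components are ratios of coordinates, with the following property. From any quadratic recursion $f$ of size $n$ one can compute a rational source of dimension $k$, with $A$ nilpotent, such that for every $p>0$:
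\begin{enumerate}
\item[(a)] $D^*(p)\ge d(p)$, with equality if and only if $f$ has an orbit.
\item[(b)] If $f$ has an orbit, every optimal steady state has an offset $\tau$ for which $x_s=\phi(g_{\tau+Ns})$ is an orbit. Every orbit arises in this way.
\item[(c)] If $f$ has an orbit but no periodic orbit, then $D^*(p)$ is attained, but not by any code that has a period.
\end{enumerate}
\end{theorem}

In Theorem~\ref{thm:exact}, a code that ignores the recursion may lose very little. For unstable sources the loss can be any factor.

\begin{theorem}\label{thm:robust}
(Unstable Sources, Large SNR) For every $n$ there are constants $k,c$ with the following property. From a quadratic recursion $f$ of size $n$, an integer $\alpha\ge2$ and a rational $\eta\in(0,1)$, one can compute in polynomial time a rational source of dimension $k$ such that $A$ has distinct real eigenvalues greater than one, $\det A\le(\alpha/\eta)^c$, and:
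\begin{enumerate}
\item[(a)] If $f$ has an orbit and $1+p\ge2(\det A)^2$, some linear code of power $p$ has $D\le1$. If the orbit has period $T$, the code has period $2T$.
\item[(b)] If a linear code of any power has $D\le\alpha$, then $f$ has an $\eta$-orbit $(x_s)$. If the code has period $T$, then $T$ is even and $x_{s+T/2}-x_s\to0$.
\end{enumerate}
\end{theorem}

The condition in (a) puts the capacity at least half a bit above the threshold of \cite{han}, so a fixed encoder already has finite error. The corollaries concern how small the error can be. In each part, the source dimension is an absolute constant.

\begin{corollary}\label{cor:time}
(Time Dependence)
\begin{enumerate}
\item[(a)] There is a rational stable source for which, at every $p>0$, optimal linear codes exist and none has a period.
\item[(b)] There is a rational stable source for which, at every $p>0$, optimal steady states exist and none has a computable sequence $(g_t)_{t\ge0}$.
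\item[(c)] For all integers $M,\alpha\ge2$ there are a rational unstable source and a power $p\le(M\alpha)^{O(1)}$ at which a code of period $2M$ has $D\le1$. Every linear code of smaller period has $D>\alpha$, whatever its power.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor:comp}
(Complexity of Design)
\begin{enumerate}
\item[(a)] Fix a rational $p>0$. Given a rational stable source and a rational $d$, it is undecidable whether $D^*(p)\le d$.
\item[(b)] Fix a rational $\alpha>1$. Given a rational unstable source and a rational $p$ in binary, it is PSPACE-hard to distinguish $D^*(p)\le1$ from $D^*(p)>\alpha$. This problem is in PSPACE, even for rational sources of arbitrary dimension and with $\alpha$ in the input.
\end{enumerate}
\end{corollary}

By comparison, whether some constant steady state has $\Tr P\le d$ is a question about finitely many polynomial inequalities, and is decidable.

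\section{Proofs}\label{sec:proofs}

We first relate codes to \eqref{rec} and \eqref{pow}. This is the innovations structure of \cite[Lem.~1]{han}, in the form we need. Auxiliary symbols are local to each subsection.

\begin{lemma}\label{lem:code}
(Codes and Covariances)
(a) Every linear code satisfies \eqref{rec} and \eqref{pow} with $P_0=Q$ and with $g_t$ a positive multiple of $\Gamma_t^\top$.

(b) Suppose that $\bar P_t\succeq Q$, $g_tg_t^\top\preceq\kappa(\bar\pi_t)\bar P_t$ and $\bar P_{t+1}\succeq A(\bar P_t-g_tg_t^\top)A^\top+Q$ for $t\ge0$. Then some linear code has $P_t\preceq\bar P_t$ and $\pi_t\le\bar\pi_t$. It has period $T$ if $(\bar P_t,g_t)$ is $T$-periodic.
\end{lemma}
\begin{proof}
(a) Let $\tilde X_t=X_t-\E[X_t|Y^{t-1}]$, with variance $v\le\pi_t$. The innovation $\tilde X_t+Z_t$ has variance $1+v$ and covariance $\Gamma_t^\top$ with $e_t$. Gaussian conditioning gives \eqref{rec} with $g_t=\Gamma_t^\top/\sqrt{1+v}$. By Cauchy--Schwarz, $\Gamma_t^\top\Gamma_t\preceq vP_t$, which gives \eqref{pow}.

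(b) Let $s_t=g_t^\top\bar P_t^{-1}g_t\le\kappa(\bar\pi_t)$ and $h_t=\bar P_t^{-1}g_t/\sqrt{1-s_t}$. Send $X_t=h_t^\top e_t$. Then
\[ P_{t+1}=A(P_t^{-1}+h_th_t^\top)^{-1}A^\top+Q, \]
which is monotone in $P_t$. Since $(\bar P_t^{-1}+h_th_t^\top)^{-1}=\bar P_t-g_tg_t^\top$, induction gives $P_t\preceq\bar P_t$. Hence $\pi_t\le s_t/(1-s_t)\le\bar\pi_t$.

In the periodic case, $P_T\succeq Q=P_0$ implies $P_{t+T}\succeq P_t$. So $P_t$ has a positive definite limit along each residue class modulo $T$. As $\Gamma_t^\top=P_th_t$, the code has period $T$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

Given $\nu\times\nu$ matrices $H_1,\dots,H_J$, call a sequence $(c_t)_{t\in\Z}$ of nonzero vectors in $\R^\nu$ \emph{white} if
\begin{equation}\label{white}
c_t^\top H_jc_{t-j}=0\qquad(t\in\Z,\ 1\le j\le J).
\end{equation}
We build a source with $\nu$ equally valuable directions, for which \eqref{white} says that the chosen projections are uncorrelated over time. We then choose the $H_j$ so that white sequences must follow $f$.

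\subsubsection{The Source}

\begin{lemma}\label{lem:white}
(Optimal Encoders Are White) From rational $H_1,\dots,H_J$ one can compute a rational source and a number $\gamma>0$, with $A$ nilpotent and $k$ depending only on $\nu$ and $J$, such that for every $p>0$:

(a) The steady states with $\Tr P_t\le d(p)$ for all $t$ are exactly given by $g_t=(c_t,0,\dots,0)$, where $(c_t)$ is white and $\gamma|c_t|^2=\kappa(p)$.

(b) $D^*(p)\ge d(p)$, with equality if and only if a white sequence exists.

(c) If a code of power $p$ and period $T$ has $D=d(p)$, some white sequence has $c_{t+T}$ parallel to $c_t$ for all $t$.
\end{lemma}
\begin{proof}
\emph{Construction.} Build $G=[G_0\ \cdots\ G_{J+1}]$, with $\nu$ columns per block, row by row. Start from the identity matrix. For each entry $h=(H_j)_{ba}$, append these rows:
\begin{itemize}
\item one row with $1$ in column $b$ of $G_1$ and $h$ in column $a$ of $G_{1+j}$;
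\item for each other column of $G_1$, a row with $1$ in that column;
\item for each other column of $G_{1+j}$, a row with $h$ in that column.
\end{itemize}
All unspecified entries are zero, and $k$ is the total number of rows. Then $G$ has full column rank, $G_i^\top G_i=\gamma_iI$ with $\gamma_i\ge1$, and $G_1^\top G_{1+j}=H_j$. The other products $G_i^\top G_{i'}$ with $i<i'$ vanish. Also $G_0c=(c,0,\dots,0)$.

Let $A=[G_1\ \cdots\ G_{J+1}\ 0](G^\top G)^{-1}G^\top$. Then $AG_i=G_{i+1}$, where $G_i=0$ for $i>J+1$, and $A^{J+2}=0$. Put $\gamma=\sum_{i=1}^{J+1}\gamma_i$ and
\begin{gather*}
\Omega=\sum_{j\ge1}(A^j)^\top A^j,\qquad R=\tfrac12(I-G_0G_0^\top),\\
\Sigma=(\Omega+R)^{-1},\qquad Q=\Sigma-A\Sigma A^\top.
\end{gather*}
Since $A$ is injective on $\ker R$, we have $\Omega+R\succ0$ and
\[ \Sigma^{-1}-A^\top\Sigma^{-1}A=A^\top(I-R)A+R\succ0. \]
Thus $\|\Sigma^{-1/2}A\Sigma^{1/2}\|<1$, and so $Q\succ0$. Because $RG_0=0$,
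\begin{equation}\label{markov}
G_0^\top\Sigma^{-1}A^jG_0=\sum_{i\ge1}G_i^\top G_{i+j}.
\end{equation}
This equals $\gamma I$ for $j=0$, $H_j$ for $1\le j\le J$, and $0$ for $j>J$.

\emph{Lower bound.} Unrolling \eqref{rec} gives
\begin{equation}\label{unroll}
P_t=\Sigma-\sum_{j=1}^{J+1}A^jg_{t-j}g_{t-j}^\top(A^j)^\top
\end{equation}
for all $t$ in a steady state, and for $t\ge J+2$ in a code. So $Q\preceq P_t\preceq\Sigma$ and $g_t$ is bounded. By \eqref{pow} and the concavity of $\kappa$,
\begin{align}
g_t^\top\Omega g_t&\le g_t^\top\Sigma^{-1}g_t\le g_t^\top P_t^{-1}g_t\nonumber\\
&\le\kappa(\pi_t)\le\kappa(p)+\kappa'(p)(\pi_t-p).\label{chain}
\end{align}
Let $\delta_t\ge0$ be the last member of \eqref{chain} minus the first. Let $\psi_t=\sum_{j=1}^{J+1}\sum_{i=1}^j|A^jg_{t-i}|^2$, which is bounded. The trace of \eqref{unroll} reads
\begin{equation}\label{tele}
\Tr P_t-d(p)+\kappa'(p)(\pi_t-p)=\delta_t+\psi_{t+1}-\psi_t.
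\end{equation}
Hence, for any code of power $p$, the upper limit of the time averages of $\delta_t$ is at most $D-d(p)$. In particular $D\ge d(p)$.

\emph{Part (a).} Take a steady state with $\Tr P_t\le d(p)$ for all $t$. By \eqref{tele}, $\sum_t\delta_t<\infty$. So as $|t|\to\infty$ we have $g_t^\top Rg_t\to0$ and $g_t^\top\Sigma^{-1}g_t\to\kappa(p)$, whence $|A^jg_t|^2\to\gamma_j\kappa(p)/\gamma$. Therefore $\psi_t$ has the same limit at both ends. Summing \eqref{tele} now gives $\delta_t=0$ for all $t$.

Equality in \eqref{chain} gives $g_t=G_0c_t$ with $\gamma|c_t|^2=\kappa(p)$. It also gives $P_t^{-1}g_t=\Sigma^{-1}g_t$, that is, $(\Sigma-P_t)\Sigma^{-1}g_t=0$. By \eqref{unroll},
\[ \sum_j(g_t^\top\Sigma^{-1}A^jg_{t-j})^2=0, \]
and by \eqref{markov} the sequence $(c_t)$ is white.

Conversely, take a white sequence with this normalization, and run \eqref{rec} from $P_{t_0}=\Sigma$ with $g_t=G_0c_t$. Whiteness gives $P_t\Sigma^{-1}g_t=g_t$. Inductively, $g_t^\top P_t^{-1}g_t=\kappa(p)$ and $P_{t+1}\succeq Q$. For $t\ge t_0+J+1$, $P_t$ is given by \eqref{unroll} and does not depend on $t_0$. This defines a steady state, and $\Tr P_t=\Tr\Sigma-\sum_j\gamma_j|c_{t-j}|^2=d(p)$.

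\emph{Parts (b) and (c).} A white sequence can be normalized, so by (a) and Lemma~\ref{lem:code} it gives a code with $D=d(p)$.

Suppose conversely that $D^*(p)=d(p)$. For each $M$, take a code with $D<d(p)+M^{-2}$. It has arbitrarily late windows of $2M$ consecutive times on which $\sum\delta_t\le2/M$. Shift one such window to be centered at zero, and let $M\to\infty$. The last gap in \eqref{chain} equals $(\pi_t-p)^2/((1+p)^2(1+\pi_t))$, so $\pi_t\to p$. A subsequence of the shifted $(P_t,g_t)$ therefore converges pointwise to a steady state with $\delta_t\equiv0$. As in (a), this gives a white sequence.

For (c), use later and later windows of the given code. The limit vectors are nonzero, so their projectors are $T$-periodic.
\end{proof}

\subsubsection{A Clock}

Condition \eqref{white} supplies only one scalar equation for each pair of times, and it treats all times alike. We now use the long lags to force the encoder to keep a time-division frame.

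\begin{lemma}\label{lem:clock}
(Forced Time Division) Split the coordinates of $\R^\nu$ into blocks $V_0,\dots,V_{N-1}$, indexed modulo $N\ge2$, with $\dim V_0=1$. There are $J$ and integer matrices $H_j$, $2N<j\le J$, such that nonzero vectors $(c_t)_{t\in\Z}$ satisfy \eqref{white} for these $j$ if and only if, for some $\tau$, $c_t\in V_{t-\tau}$ for all $t$.
\end{lemma}
\begin{proof}
Number the coordinates $0,\dots,\nu-1$, and let $i(a)$ be the block of coordinate $a$. Put
\[ (H_j)_{ba}=\begin{cases}0,& i(b)-i(a)\equiv j \pmod N,\\ \nu^{5j^2(a+\nu b)},&\text{otherwise.}\end{cases} \]
The ``if'' direction is immediate.

For the converse, say that time $t$ has \emph{phase} $\tau\in\Z/N\Z$ if $c_t\in V_{t-\tau}$. A time has at most one phase. Call a pair $s<t$ \emph{bad} if the two times do not share a phase.

Consider a bad pair with $2N<t-s\le J$. The vanishing sum $\sum_{a,b}(H_{t-s})_{ba}c_{t,b}c_{s,a}$ has a nonzero term. Its two largest terms in absolute value are therefore within a factor $\nu^2$ of each other. Label the pair by their indices $(a,b),(a',b')$. Taking logarithms,
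\begin{equation}\label{trop}
\left|5e(t-s)^2+\log_\nu\frac{|c_{s,a}|}{|c_{s,a'}|}+\log_\nu\frac{|c_{t,b}|}{|c_{t,b'}|}\right|\le2,
\end{equation}
where $e=a-a'+\nu(b-b')$ is a nonzero integer.

Suppose that four pairs $(s_i,t_j)$, with $s_1\ne s_2$ and $t_1\ne t_2$, have the same label. The alternating sum of \eqref{trop} cancels the logarithms and leaves $10|e(t_1-t_2)(s_1-s_2)|\le8$, which is impossible. So the pairs with a given label form a bipartite graph with no 4-cycle. Such a graph with $J$ vertices on each side has $O(J^{3/2})$ edges \cite{kst}. Here constants may depend on $\nu$.

Fix a window of $J$ consecutive times. It contains $O(J^{3/2})$ bad pairs, including those at lag at most $2N$. Some time thus belongs to only $O(\sqrt J)$ bad pairs, and so all but $O(\sqrt J)$ times share one phase $\tau$. Among them are $J/N-O(\sqrt J)$ \emph{markers}, meaning times $s$ with $c_s\in V_0$.

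A time $t$ in the window that lacks phase $\tau$ forms a bad pair with each of these markers. But a marker has only one nonzero coordinate, so its logarithm in \eqref{trop} is zero. Two markers $s_1\ne s_2$ on the same side of $t$ with the same label would give $5|(t-s_1)^2-(t-s_2)^2|\le4$, which is impossible. So $t$ forms bad pairs with at most $4N+2\nu^4$ markers in the window. For large $J$ this is a contradiction. Hence every window has a single phase, and overlapping windows have the same one.
\end{proof}

\subsubsection{The Recursion}

Write $w=(w_0,x,x^+,z)\in\R\times\R^n\times\R^n\times\R^{2n}$, and let $w'$ be a second such vector. Consider the $r=4n$ equations
\begin{gather*}
w_0^2f_0+w_0F_1x+F_2(x\circ x)+w_0F_3x^+=0,\\
x_i^2+z_i^2=w_0^2,\qquad (x_i^+)^2+z_{n+i}^2=w_0^2,\\
w_0'x^+=w_0x'.
\end{gather*}
Equation number $l$ has the form $B_l(w,w)=0$ or $B_l(w,w')=0$ with $B_l$ bilinear. If $w\ne0$, the second line forces $w_0\ne0$ and $x/w_0\in[-1,1]^n$. So a sequence of nonzero vectors whose consecutive terms solve these equations gives an orbit $x/w_0$ of $f$. Every orbit arises in this way.

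Apply Lemma~\ref{lem:clock} to the following blocks. After $V_0$ come $2r$ \emph{copies} $V_1,\dots,V_{2r}$ of $\R^{4n+1}$. Then comes one \emph{witness} block $\R^2$ for each pair of copies and each pair of coordinates $a,b$ of $w$. The lemma divides time into frames of $N$ slots, with one nonzero vector from each block per frame.

A bilinear equation between slot $i$ and a later slot $i'$, in the same or the next frame, has lag $j<2N$. We impose it through the $(i',i)$ block of $H_j$. We impose the following equations, which use distinct blocks, and set the remaining blocks of $H_1,\dots,H_{2N}$ to zero.
\begin{itemize}
\item A witness $\omega$ for copies $w,\tilde w$ and coordinates $a,b$ satisfies $\omega_1w_a+\omega_2w_b=0$ and $\omega_1\tilde w_a+\omega_2\tilde w_b=0$.
\item $B_l$ vanishes on copy $l$ and copy $r+l$. The latter is taken from the next frame if equation $l$ involves $w'$, and from the same frame otherwise.
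\end{itemize}
A nonzero witness exists exactly when $w_a\tilde w_b=w_b\tilde w_a$. So the first item says that all copies in a frame are parallel, and the second then imposes the equations above.

Let $\phi$ read $x/w_0$ from block $V_1$. We have shown that $\phi$, applied once per frame, maps the white sequences onto the orbits. If a white sequence has $T$-periodic directions, then $N$ divides $T$ and its orbit is periodic. The numbers $\nu,N,J$ depend only on $n$. Theorem~\ref{thm:exact} now follows from Lemma~\ref{lem:white}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:robust}}

In this subsection, constants in $O(\cdot)$ depend only on $n$. Coordinates run from $0$ to $m=k-1$.

\subsubsection{Preliminaries}

Call sequences $u(t),y(t)\in\R^k$ \emph{reciprocal} if $u_0(t)=y_0(t)=1$ and
\begin{equation}\label{recip}
\sum_{i=0}^l y_{l-i}(t)\,u_i(t-l)=0\qquad(1\le l\le m).
\end{equation}
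Thus $u$ determines $y$. For constant sequences, \eqref{recip} says that two truncated power series are inverse to each other. Later, $u$ will be the direction of the encoder and $y$ will describe a direction of very small error.

\begin{lemma}\label{lem:circuit}
(Linear Constraints Suffice) There are integers $k,\rho$ depending only on $n$, and rational matrices $C,E$ of size and norm $O(1)$ computable from $f$ in polynomial time, such that:

(a) An orbit gives reciprocal sequences on $\Z$ with $|u|,|y|\le\rho$ and $Cu=0$, $Ey=0$. An orbit of period $T$ gives sequences of period $2T$.

(b) Suppose that, for all large $t$, reciprocal sequences satisfy $|u|,|y|\le K$ and $|Cu|,|Ey|\le\zeta$. Suppose also that $K\ge1$ and that $K^4\zeta$ is below a constant depending on $n$. Then $f$ has an $O(K^4\zeta)$-orbit $(x_s)$. If $u(t+T)-u(t)\to0$, then $T$ is even and $x_{s+T/2}-x_s\to0$.
\end{lemma}
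\begin{proof}
Let $r=5n+1$, let $L$ be a large odd constant, and put $m=3L-1$. Call the odd indices $L+2^j$, $1\le j\le r$, \emph{low}. Their pairwise sums, repetitions allowed, are distinct. Call the other indices in $[1,2L]$ \emph{null}, and the indices above $2L+2^{r+1}$ \emph{high}.

Rows of $C$ and $E$ set $u_i=y_i=0$ for null $i$. Two positive non-null indices with sum at most $m$ must both be low. So for non-null $l$, \eqref{recip} becomes
\begin{equation}\label{gate}
y_l(t+l)=-u_l(t)+\sum_{\substack{a,b\text{ low}\\a+b=l}}u_a(t+b)\,u_b(t).
\end{equation}
Here we used the case $l=a$, in which the sum is empty, to eliminate $y_a$. We use three kinds of constraint.

\emph{Wiring.} A row of $C$ imposes any affine relation among the $u_i(t)$ at a common time.

\emph{Advances.} For high indices $i$ and $i+e$, the row $y_i=y_{i+e}$ of $E$ says that $u_{i+e}(t)=u_i(t+e)$. At most three such steps with $e\le L/2$, wired in series, give any advance up to $L+2^r$. We need $O(n)$ advances, so for large $L$ each step can use fresh high indices.

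\emph{Products.} For low $a\ne b$, the rows $y_{2a}=0$ and $y_{a+b}=0$ of $E$ say, respectively,
\begin{align}
u_{2a}(t)&=u_a(t)u_a(t+a),\label{self}\\
u_{a+b}(t)&=u_a(t+b)u_b(t)+u_a(t)u_b(t+a).\label{mixed}
\end{align}

We first build a parity signal $\chi=u_a$ on a low index $a$. Impose $\chi(t)+\chi(t+1)=1$, and impose \eqref{self} with $u_{2a}=0$. Since $a$ is odd, $\chi(t)(1-\chi(t))=0$. So $\chi$ alternates between $0$ and $1$. Choose the time origin so that $\chi$ vanishes at even times.

Next, let $q(t)$ be an affine expression in advanced coordinates of $u$. On fresh low indices $a,b$, impose $u_a=\chi$, $u_b=q$, and \eqref{mixed} with $u_{a+b}=0$. This reads
\[ \chi(t+b)q(t)+\chi(t)q(t+a)=0. \]
Since $a$ and $b$ are odd, it holds for all $t$ exactly when $q$ vanishes at even times. Call this a \emph{mask} on $q$.

Finally, let $\xi_j=u_{a_j}$ for fresh low indices $a_1,\dots,a_n$, and impose \eqref{self} for each $a_j$. Put a mask on each $\xi_j(t+a_j)-\xi_j(t)$, so that $u_{2a_j}=\xi_j^2$ at even times. Put a mask on each component of
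\[ f_0+F_1\xi(t)+F_2\big(u_{2a_j}(t)\big)_{j=1}^n+F_3\xi(t+2). \]
Then $x_s=\xi(2s)$ satisfies $f(x_s,x_{s+1})=0$. We have used $1+n+4n=r$ low indices.

For (a), set $\xi_j(2s)=\xi_j(2s+a_j)=x_{s,j}$. This defines $\xi_j$ exactly once at each time, because $a_j$ is odd. The constraints determine the other coordinates in use; set the rest to zero. Define $y$ by \eqref{recip}. By induction on $l$, its null coordinates vanish. So \eqref{gate} holds, and $Ey=0$. Boundedness and periodicity are clear from the construction.

For (b), repeat the deductions with errors. Each term of \eqref{recip} with a null index is $O(K\zeta)$. Advances therefore hold within $O(K\zeta)$, and products within $O(K^2\zeta)$. Then $\chi$ is within $O(K^2\zeta)$ of an alternating $0,1$ sequence. Masks hold within $O(K^3\zeta)$, and the squares within $O(K^4\zeta)$. This gives the approximate orbit. If $u(t+T)-u(t)\to0$, the alternation of $\chi$ makes $T$ even, and the last claim follows.
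\end{proof}

We now define the source. Let $U$ be the shift that sends coordinate $i$ to coordinate $i+1$, so that $U^k=0$. Let $\tilde E$ be $E$ with its columns reversed. For a large $\theta$ and a small $\epsilon$, put
\begin{gather*}
B=\epsilon U+\epsilon^{2k}\diag(1,\dots,k),\qquad A=B^{-1},\\
Q=\epsilon^{2m}(I+\theta\tilde E^\top\tilde E),\qquad F=I+\theta C^\top C.
\end{gather*}
Let $\sigma=2\rho$ and $d_0=\sigma^2(\rho^2+1)$. The source in the theorem is $(FAF^{-1},\,FQF/d_0)$. By a change of coordinates, we may instead study $(A,Q)$ with the error measured by $\Tr(FP_tF)/d_0$.

Let $K_0=2\alpha d_0$. Take $\theta=c_1K_0^5\lceil1/\eta\rceil^2$ and $\epsilon=1/(c_2\theta)$, where $c_1,c_2$ are large integers depending only on $n$. The eigenvalues of $A$ are $\epsilon^{-2k}/j$ for $1\le j\le k$. The claims about the spectrum, the determinant and the running time follow. We will use \eqref{rec} in the backward form
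\begin{equation}\label{back}
P_t=g_tg_t^\top+B(P_{t+1}-Q)B^\top,
\end{equation}
together with $\|B\|\le2\epsilon$ and $B^j=\epsilon^jU^j+O(\epsilon^{2k})$ for $j\le k$.

One identity links this source to Lemma~\ref{lem:circuit}. If $v$ is $y(t+m)$ written backwards, then $v^\top U^ju(t+j)$ is the left side of \eqref{recip} at time $t+m$ with $l=m-j$. So \eqref{recip} at time $t+m$ is equivalent to
\begin{equation}\label{orth}
v^\top U^ju(t+j)=0\qquad(0\le j<m).
\end{equation}

\subsubsection{Proof of Sufficiency}

We prove part (a). Take $u,y$ from Lemma~\ref{lem:circuit}(a) and put $g_t=\sigma u(t)$. The Lyapunov recursion \eqref{back} is solved by
\[ \bar P_t=\sum_{j\ge0}B^jg_{t+j}g_{t+j}^\top(B^j)^\top-\sum_{j\ge1}B^jQ(B^j)^\top. \]
Let $\Phi_t$ have columns $U^ju(t+j)$, $0\le j\le m$. It is lower triangular with unit diagonal, so $\Phi_t$ and $\Phi_t^{-1}$ are $O(1)$. Put $\Delta=\diag(1,\epsilon,\dots,\epsilon^m)$ and $\Lambda_t=\sigma\Phi_t\Delta$. Then $\bar P_t=\Lambda_t\Lambda_t^\top+O(\theta\epsilon^{2k})$, and hence
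\[ \Lambda_t^{-1}\bar P_t\Lambda_t^{-\top}=I+O(\theta\epsilon^2). \]
By \eqref{orth}, the last row of $\Phi_t^{-1}$ is $v^\top$, and $\tilde Ev=Ey(t+m)=0$. Also $\epsilon^m\Delta^{-1}=\diag(0,\dots,0,1)+O(\epsilon)$. Therefore
\[ \Lambda_t^{-1}Q\Lambda_t^{-\top}=\diag(0,\dots,0,|v|^2/\sigma^2)+O(\theta\epsilon), \]
where $|v|^2/\sigma^2\le1/4$.

Since $\det\Lambda_t$ is constant, for large $c_2$ we obtain $\bar P_t\succ Q$ and $\det(\bar P_{t+1}-Q)\ge\frac12\det\bar P_t$. By \eqref{back},
\[ 1-g_t^\top\bar P_t^{-1}g_t=\frac{\det(\bar P_{t+1}-Q)}{(\det A)^2\det\bar P_t}\ge\frac1{1+p}. \]
This is \eqref{pow} with $\pi_t=p$. Finally $Fg_t=g_t$, so
\[ \Tr(F\bar P_tF)\le\sigma^2\rho^2+O(\theta^2\epsilon^2)\le d_0. \]
Lemma~\ref{lem:code}(b) supplies the code, with the claimed period.

\subsubsection{Proof of Necessity}

We prove part (b). If $D\le\alpha$, then $\Tr(FP_tF)\le K_0$ for all large $t$. Since $g_tg_t^\top\preceq P_t$ at any power,
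\begin{equation}\label{gbound}
\|P_t\|\le K_0,\qquad |g_t|^2+\theta|Cg_t|^2\le K_0.
\end{equation}
Iterating \eqref{back} $k$ times gives
\[ Q\preceq P_t\preceq\sum_{j=0}^m\epsilon^{2j}U^jg_{t+j}g_{t+j}^\top(U^j)^\top+O(K_0\epsilon^{2k})I. \]
Choose a unit vector $v$ orthogonal to the $m$ vectors $U^jg_{t+j}$, $0\le j<m$. Evaluate the last display at $v$ and divide by $\epsilon^{2m}$. The error term becomes $O(K_0\epsilon^2)\le1/2$, so
\begin{equation}\label{vbound}
\tfrac12+\theta|\tilde Ev|^2\le v_m^2\,g_{t+m,0}^2.
\end{equation}
Thus $v_m\ne0$, and $g_{t,0}^2\ge1/2$ for all large $t$.

Put $u(t)=g_t/g_{t,0}$, and let $y(t+m)$ be $v/v_m$ written backwards. These sequences are reciprocal by \eqref{orth}. By \eqref{gbound} and \eqref{vbound},
\[ |u|^2,\,|y|^2\le2K_0,\qquad |Cu|^2,\,|Ey|^2\le2K_0/\theta. \]
For large $c_1$, Lemma~\ref{lem:circuit}(b) gives an $\eta$-orbit. On the compact set $\{u_0=1,\ |u|^2\le2K_0\}$, the vector $u$ is a uniformly continuous function of the line through $Fu$. So a code of period $T$ has $u(t+T)-u(t)\to0$, and the lemma gives the remaining claim. \hfill$\square$

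\subsection{Proof of Corollaries \ref{cor:time} and \ref{cor:comp}}

\subsubsection{Periods}

For Corollary~\ref{cor:time}(a), require $x_1^2+x_2^2=1$ and let $x'$ be $x$ rotated by the angle with cosine $3/5$ and sine $4/5$. This rotation has infinite order, because $(3+4i)/5$ is not an algebraic integer. Apply Theorem~\ref{thm:exact}(c).

For Corollary~\ref{cor:time}(c), use the recursion $\beta^2=\beta$, $x'=x+1/M-\beta$. It has an orbit of period $M$. Apply Theorem~\ref{thm:robust} with $\eta=1/(4M^2)$ and $p=2(\det A)^2$. In an $\eta$-orbit, each $\beta$ is within $2\eta$ of $\{0,1\}$. A code with $D\le\alpha$ and period $2S<2M$ would therefore put $S/M$ within $3S\eta<1/M$ of an integer, which is impossible. Theorem~\ref{thm:robust}(b) also excludes odd periods.

\subsubsection{Rules and Stacks}

A \emph{rule} is a finite list of rational affine inequalities $\ell(\xi,\xi')\ge0$, including ones that confine $\xi$ and $\xi'$ to a cube $[0,1]^e$. Given finitely many rules, a step is \emph{legal} if it satisfies one of them.

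Rules can be written as a quadratic recursion. Scale each $\ell$ so that the absolute values of its coefficients sum to at most $1/2$. Introduce a selector $\beta_j$ for each rule $j$, and a slack $z_\ell$ for each inequality $\ell$ of that rule. Impose
\[ \beta_j^2=\beta_j,\quad\sum_j\beta_j=1,\quad\ell(\xi,\xi')+\frac{1-\beta_j}2=z_\ell^2. \]
The size depends only on $e$ and the number of inequalities. The orbits project onto the two-sided legal sequences. By compactness, such a sequence exists whenever a one-sided infinite one does. For small $\eta$, each step of an $\eta$-orbit satisfies the scaled inequalities of some rule within $2\eta$.

Store a stack $a_1a_2\cdots$ over $\{0,\dots,b-1\}$ as $z=\sum_i2a_i(2b)^{-i}$. Its top is $a$ when $2a\le2bz\le2a+1$, and these intervals are disjoint. Popping is $z\mapsto2bz-2a$, and pushing is its inverse.

A configuration of a Turing machine with at most $b$ states and $b$ symbols consists of a state, stored as a multiple of $1/b$, and two stacks. An \emph{instruction} consists of a direction and five integers below $b$: the state, the two top symbols, the next state and the written symbol. For each direction, executing an instruction is a rule that is affine in the two configurations and the five integers.

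A configuration, with an arbitrary infinite tape, is \emph{immortal} if the machine never halts from it. Any infinite legal execution on real stacks gives an immortal configuration. Indeed, give each tape cell the symbol first read there, and leave unread cells blank.

\subsubsection{Undecidability and Noncomputability}

We use two published facts. It is undecidable whether a Turing machine has an immortal configuration \cite{hooper}. Some Turing machine has an immortal configuration but no computable one \cite{jeandel}.

To keep the dimension fixed, we run the machine through an interpreter. Add five counters, a flag, a timer, and a program stack over the alphabet $\{1,\dots,5,\mathsf{left},\mathsf{right},\mathsf{end}\}$. The program lists all instructions of the machine, each as five unary numbers followed by its direction, and finishes with $\mathsf{end}$. Let $M$ be its length. Each step acts on the top letter of the program stack.
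\begin{itemize}
\item A letter $i\le5$ adds $1/b$ to counter $i$.
\item A direction clears the counters. It may also execute the instruction they held, in which case it raises the flag.
\item The letter $\mathsf{end}$ requires a raised flag. It lowers the flag, clears the counters and the timer, and reloads the program.
\end{itemize}
In the first two cases, the letter is popped and the timer grows by $1/M$. The number of inequalities is an absolute constant; only their coefficients depend on the machine.

The timer stays in $[0,1]$, so $\mathsf{end}$ occurs in every $M+1$ consecutive steps. After it, the program stack is correct. From then on only true instructions are executed, at least one per pass. Conversely, an immortal run can be executed at one instruction per pass. So the recursion has an orbit if and only if the machine has an immortal configuration. Theorem~\ref{thm:exact}(a), with $d=d(p)$, proves Corollary~\ref{cor:comp}(a).

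Now use the machine of \cite{jeandel}. Optimal steady states exist by Theorem~\ref{thm:exact}(b). If one had computable $(g_t)_{t\ge0}$, the map $\phi$ would give a computable forward orbit. The selectors and counters take discrete values, so the sequence of executed instructions would be computable. The cells ever read form an interval, so the resulting immortal configuration would be computable too. This contradiction proves Corollary~\ref{cor:time}(b).

\subsubsection{Hardness of Approximation}

Fix a deterministic machine that decides a PSPACE-complete language. On a given input it uses space at most $h$ and time at most $M$, where $h$ and $\log M$ are polynomial in the input length. Use one rule per instruction, each adding $1/M$ to a timer. One further rule applies in the accepting state: it clears the timer and restores the initial configuration. No rule applies in the rejecting state. The size and the coefficients of these rules are bounded by constants.

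If the machine accepts, there is a periodic orbit. Conversely, take an $\eta$-orbit with $1/\eta=c_3M(2b)^h$, where $c_3$ is a large integer constant. Every step other than a reset advances the timer by at least $1/(2M)$, so a reset occurs.

After a reset, suppose that the rules used so far agree with the true computation. Each stack error is then a sum of at most $M+1$ one-step errors of size $O(\eta)$. Each of these has been multiplied by at most $(2b)^h$, since the head stays within $h$ cells. The total error is $O(1/c_3)$, which is less than the separation between distinct states or top symbols. So the next rule is also the true one. The $\eta$-orbit thus follows the computation to its end. Since it continues forever, the machine accepts.

Theorem~\ref{thm:robust}, applied with an integer greater than $\alpha$ and with $p=2(\det A)^2$, gives the hardness in Corollary~\ref{cor:comp}(b).

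\subsubsection{Membership in PSPACE}

Choose a rational $\lambda>1$ of polynomial bit length with $\lambda^3\le\alpha$. Choose an integer $M$ of polynomial bit length such that
\[ \lambda^2+\frac{2k^2}M\le\alpha,\qquad\frac{2k+\lambda^2}M AA^\top\preceq(\lambda-1)Q. \]
Form a graph on the symmetric matrices $P\succeq Q$ with entries in $\Z/M$ and $\Tr P\le\alpha$, where $\Z/M$ denotes the multiples of $1/M$. For $\pi\in(\Z/M)\cap[0,M]$, draw an edge $P\to P'$ of weight $\pi$ if some $g$ satisfies
\[ gg^\top\preceq\kappa(\pi)P,\qquad P'\succeq A(P-gg^\top)A^\top+Q. \]
By Lemma~\ref{lem:code}(b), a cycle of mean weight at most $p$ gives a periodic code with $D\le\alpha$.

Conversely, if $D^*(p)\le1$, take a code with $\Tr P_t\le\lambda$ for large $t$. Round $\lambda P_t$ to a vertex $\tilde P_t$ with $0\preceq\tilde P_t-\lambda P_t\preceq(2k/M)I$. Round $\min(\pi_t,M)$ down to $\tilde\pi_t\in\Z/M$, so that $0\le\kappa(\pi_t)-\kappa(\tilde\pi_t)\le1/M$. Put $\tilde g_t=g_t\sqrt{\lambda\kappa(\tilde\pi_t)/\kappa(\pi_t)}$, or $\tilde g_t=0$ if $\pi_t=0$. Then $\tilde g_t\tilde g_t^\top\preceq\kappa(\tilde\pi_t)\tilde P_t$ and
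\[ \tilde P_t-\tilde g_t\tilde g_t^\top\preceq\lambda(P_t-g_tg_t^\top)+\frac{2k+\lambda^2}MI. \]
By the choice of $M$, $\tilde P_t\to\tilde P_{t+1}$ is an edge of weight $\tilde\pi_t$. The finite graph thus has an infinite path of upper mean weight at most $p$, and hence a simple cycle of mean weight at most $p$.

Such a cycle can be guessed one edge at a time, storing only its starting vertex, current vertex, length and weight. Testing an edge is an existential question over the reals, which takes polynomial space \cite{canny}. Nondeterministic polynomial space equals PSPACE \cite{savitch}, which completes the proof. \hfill$\square$

\section{Conclusion and Future Work}

For coded Kalman filtering over a scalar channel, the threshold for finite error depends only on the unstable eigenvalues. The least error of linear codes behaves very differently. The source can force an optimal encoder to follow any quadratic recursion. Periodic codes approach the optimum, as the last proof shows, but they need not attain it, and the dimension gives no bound on the period they require.

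Several questions remain. Our dimensions are large, and we do not know whether optimal encoders can be forced to be aperiodic in dimension two or three. The exact results use stable sources, while the approximation results use unstable sources and a growing SNR. Whether the exact problem is undecidable for purely unstable sources at a fixed SNR is open. The constructions also use non-normal matrices $A$, so symmetric $A$ may be easier. Finally, the proofs use the Gaussian structure of linear codes and leave the corresponding questions for nonlinear codes open.

\end{document}
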